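# The $n$ Smallest Cuts of a Simple Graph in Two Streaming Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact minimum cut of a simple $n$-vertex graph can be found in two streaming passes and $\widetilde O(n)$ space, by work of Rubinstein, Schramm, and Weinberg [ITCS'18] and Assadi and Dudeja [SOSA'21]. We ask how many further cuts can be found at the same price.

For every $q\le n^2$, we give a deterministic two-pass algorithm that computes the exact values of the $q$ smallest cuts of a simple unweighted graph in $O(n\log^5 n+q)$ bits. A version using $O(n\log^5 n+q\log(2n^2/q))$ bits also finds the cuts. Both take exponential time. For $q\ge n\log^5 n$, both space bounds are optimal up to a constant factor among randomized constant-pass algorithms. We also find a minimum non-singleton cut and a minimum 3-cut in two passes and $\widetilde O(n)$ space. In contrast, asking for three vertices on each side, or for four parts, requires $\Omega(n^2)$ space in any constant number of passes.

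## 1 Introduction

A *cut* of a graph $G=(V,E)$ is an unordered partition of $V$ into two nonempty sides, and its *value* is the number of edges between them. Write the values of all cuts, with multiplicity, as $\lambda_1\le\lambda_2\le\cdots$. Listing cuts in this order is a classical problem [21]. We study it for graph streams, where the *semi-streaming* budget [9] is $\widetilde O(n)=O(n\cdot\mathrm{polylog}(n))$ bits. Throughout, graphs are simple and unweighted, the number $n$ of vertices is sufficiently large, and logarithms are in base 2. Streams are insertion-only and arbitrarily ordered unless stated otherwise.

The first entry of the list is well understood. Computing $\lambda_1$ in one pass takes $\Omega(n^2)$ bits [22], although $\widetilde O(n)$ bits suffice in random order [7]. The cut-query algorithm of [19] gives a two-pass semi-streaming algorithm, as noted in [2]. Assadi and Dudeja [3] reduced the space to $O(n\log n)$ bits, and Zhang [23] proved this optimal for any constant number of passes.

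The analysis in [3] is organized around the minimum *non-singleton* cut, which is the best cut with at least two vertices on each side. Yet the algorithm is only guaranteed to find this cut when its value is below the minimum degree $\delta$. Can it always be found? Since such a cut occurs among the $n+1$ smallest, this leads to a broader question: *how far down the list of cuts can two passes go?*

The known contraction theorems do not settle this. They preserve non-singleton cuts of value at most $\lambda_1+\varepsilon\delta$ [19] or $(2-\varepsilon)\lambda_1$ [10], for constant $\varepsilon\in(0,1)$; see also [14]. One vertex of low degree can put even $\lambda_2$ far outside both ranges. Moreover, in a $\delta$-regular graph with $\delta\ge2$, every edge crosses a non-singleton cut of value $2\delta-2$, so at that threshold no edge can safely be contracted. We know of no earlier streaming result on the question.

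**Our Results.** We show that the $n$ smallest cuts cost as much as one, up to logarithmic factors, and that each further value costs a constant number of bits.

**Theorem 1.** *For every $1\le q\le n^2$, there are deterministic two-pass algorithms that, given a simple $n$-vertex graph,*

*(i) find $q$ smallest cuts and their values in $O(n\log^5 n+q\log(2n^2/q))$ bits;*

*(ii) compute $\lambda_1,\dots,\lambda_q$ in $O(n\log^5 n+q)$ bits.*

Ties may be broken arbitrarily. The cuts in part (i) are held implicitly, and can be written out one at a time from the final memory within the same space. The dependence on $q$ is optimal in both parts.

**Theorem 2.** *Let $1\le q\le n^2$. Any $p$-pass algorithm that computes $\lambda_q$ with probability at least $2/3$ needs $\Omega((n+q)/p)$ bits. For constant $p$, any algorithm whose final memory determines $q$ smallest cuts and their values with probability at least $2/3$ needs $\Omega(q\log(2n^2/q))$ bits.*

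Thus, in two passes or any larger constant number, the space complexity of $\lambda_q$ is $\Theta(q)$ for $n\log^5n\le q\le n^2$, and $\widetilde\Theta(n)$ for smaller $q$. Our algorithms use exhaustive search and take exponential time. We also leave a logarithmic gap for small $q$; at $q=1$ we use more space than [3].

The same methods classify two standard generalizations of minimum cut. An *$r$-cut* is a partition into $r$ nonempty parts, and its value is the number of edges between different parts.

**Theorem 3.** *For simple graphs, with success probability at least $2/3$ in the lower bounds:*

*(i) A minimum non-singleton cut and a minimum 3-cut can be found deterministically in two passes and $O(n\log^5 n)$ bits.*

*(ii) For every constant $r\ge3$, computing in $p$ passes the minimum value of a cut with at least $r$ vertices on each side, or of an $(r+1)$-cut, needs $\Omega(n^2/p)$ bits.*

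*(iii) Computing the minimum value of a non-singleton cut in one pass needs $\Omega(n^2)$ bits even if the stream is in uniformly random order.*

Part (iii) separates this problem from minimum cut, in view of [7].

Our algorithm follows the sparsify-then-recover plan of [3, 19]. Its clusters form an expander decomposition, as used for edge connectivity in [20] and, with uniform vertex demands, in [1]. Recovering cuts from a contracted graph by accounting separately for a few vertices appears in work on $k$-cuts [11] and $s$-$t$ cuts [15]. The new step is to control the edges *between* those vertices exactly.

**Perspective: Edges That Are Themselves Small Cuts.** The endpoints of an edge $uv$ form a cut of value $\deg(u)+\deg(v)-2$. We show that, apart from $\widetilde O(n)$ edges determined after the first pass, an edge is needed to evaluate a small cut only if its own cut is at least as small. The second pass can rank edges by this quantity as they arrive. The obstruction to contraction at $2\delta-2$ therefore costs only one stored edge per cut requested.

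## 2 A Two-Pass Algorithm for the $q$ Smallest Cuts

This section proves Theorem 1 and Theorem 3(i). The first pass partitions the vertices into clusters so that every small cut is a union of clusters with a few vertices moved. To evaluate such a cut, it suffices to know the degrees, the edges between clusters, and the edges among the moved vertices. The second pass collects the edges of the last two kinds that can matter.

For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$, and let $f(S)=|\partial S|$. Let $c(u,S)$ be the number of edges of $\partial S$ incident on $u$. We identify an edge $e=uv$ with the set $\{u,v\}$ and call $f(e)=\deg(u)+\deg(v)-2$ its *value*. Since $\partial(S\triangle T)=\partial S\triangle\partial T$,

$$f(S\triangle T)=f(S)+f(T)-2\,|\partial S\cap\partial T|. \tag{1}$$

Subsets of $V$, taken up to complementation, form a vector space over $\mathbb F_2$ under $\triangle$. Its nonzero elements are the cuts. Put $k:=\lceil2\log n\rceil+1$. For the analysis only, choose $B_1,\dots,B_k$ successively, with $B_i$ a cut of minimum value outside the span of $B_1,\dots,B_{i-1}$. Their values are nondecreasing. Define

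$$\mu:=f(B_k),\qquad \Lambda:=k\mu .$$

The span of $B_1,\dots,B_k$ contains $2^k-1\ge n^2$ cuts, each of value at most $\Lambda$ by (1). Hence

$$\lambda_q\le\Lambda\quad\text{for every }q\le n^2. \tag{2}$$

The first pass uses a cut sparsifier that also estimates each vertex's share of a cut.

**Lemma 2.1.** *One deterministic pass with $O(n\log^5 n)$ bits computes a weighted graph $H$ on $V$, with cut function $\tilde f$, and a representation of a function $\tilde c$, such that for all $S\subseteq V$ and $u\in V$,*

$$|\tilde f(S)-f(S)|\le f(S)/100\qquad\text{and}\qquad|\tilde c(u,S)-c(u,S)|\le f(S)/100 .$$

> **Algorithm 1.** Finding $q$ smallest cuts in two passes.
>
> **First pass:** Compute all degrees and the estimates of Lemma 2.1. Then do the following.
>
> 1. Start with the single *cluster* $V$. While some cluster $C$ has a subset $A$ with $0<|A|\le|C|/2$ and $H$-weight less than $40|A|$ between $A$ and $C\setminus A$, split $C$ into these two sets. Finally, break every cluster of size at most four into single vertices. An edge of $G$ is *inner* if its endpoints share a cluster, and *outer* otherwise.
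> 2. For $S\subseteq V$, let $X(S)$ be the union, over all clusters $C$, of the smaller of $C\cap S$ and $C\setminus S$. In a tie, take the part that avoids the first vertex of $C$.
> 3. Call $u$ *pivotal* if some set $S$, its *witness*, satisfies $u\notin X(S)$ and $\tilde c(u,S)\ge\tilde f(S)/10>0$. Let $W$ be the set of pivotal vertices, and let $D:=\lfloor 4000\,kn\log n/\max\{|W|,1\}\rfloor$.
>
> **Second pass:** Store
>
> (a) all outer edges;
>
> (b) the first $D$ inner edges incident on each pivotal vertex;
>
> (c) $q$ edges of smallest value, or all edges if there are fewer than $q$.
>
> Let $\deg_{\rm in}(x)$ be the number of inner edges at $x$, which is known from $\deg(x)$ and (a). Define
> $$g(S):=\#\{\text{outer edges in }\partial S\}+\sum_{x\in X(S)}\deg_{\rm in}(x)-2\cdot\#\{\text{stored inner edges inside }X(S)\}.$$
> Output $q$ cuts with the smallest values of $g$, together with these values.

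An inner edge lies in $\partial S$ exactly when one of its endpoints is in $X(S)$ and the other is not. Since all outer edges are stored,

$$g(S)=f(S)+2\cdot\#\{\text{unstored edges inside }X(S)\}. \tag{3}$$

The next two lemmas describe what the two passes achieve.

**Lemma 2.2.** *After the first pass:*

*(i) there are at most $42\,n\log n$ outer edges, and $|X(S)|\le f(S)/30$ for all $S$;*

*(ii) if $u$ is not pivotal and $u\notin X(S)$, then $c(u,S)\le f(S)/8$;*

*(iii) $D\ge\min\{n,2\Lambda\}$.*

**Lemma 2.3.** *Suppose $f(S)\le\Lambda$, and let $e=uv$ be an edge inside $X(S)$ that is stored by neither rule (a) nor rule (b). Then $T:=S\triangle e$ satisfies*

$$c(u,T),\ c(v,T)\le f(T)/8\qquad\text{and}\qquad f(S)\ge f(e)+f(T)/2 .$$

We first derive the space bound and Theorem 1(i) from these lemmas.

**Claim 2.4.** *Algorithm 1 uses $O(n\log^5n+q\log(2n^2/q))$ bits.*

*Proof.* The first pass is covered by Lemma 2.1. Rule (a) stores $O(n\log n)$ edges, and rule (b) stores at most $|W|D=O(n\log^2n)$ edges. For rule (c), keep the current best edges in lexicographic order and encode the gaps between them. This takes $O(q\log(2n^2/q))$ bits, and an update rewrites the encoding. The remaining steps enumerate subsets of $V$ one at a time and reuse their workspace. ∎

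*Proof of Theorem 1(i).* Let $\tau$ be the smallest value of an unstored edge, with $\tau=\infty$ if there is none. Lemma 2.3 and (3) give

$$g(S)=f(S)\quad\text{whenever }f(S)\le\Lambda\text{ and }f(S)<\tau. \tag{4}$$

If $\tau$ is finite, the edges of rule (c) define $q$ distinct cuts of value at most $\tau$. Thus $\lambda_q\le\tau$. By (2) and (4), $g$ is exact on all cuts of value below $\lambda_q$.

Next, at least $q$ cuts have $g(S)\le\lambda_q$. If $\lambda_q<\tau$, this follows from (4). If $\lambda_q=\tau$, consider the $q$ edges $e$ of rule (c). Every cluster has size one or at least five, so $X(e)\subseteq e$. As $e$ is stored, (3) gives $g(e)=f(e)\le\lambda_q$.

Every output cut therefore has $f(S)\le g(S)\le\lambda_q$. Here $g(S)=f(S)$: we showed this when $f(S)<\lambda_q$, and otherwise both equal $\lambda_q$. Finally, fewer than $q$ cuts have $g(S)<\lambda_q$, so all of them are output. They include all cuts with $f(S)<\lambda_q$. ∎

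### First Pass: Proofs of Lemmas 2.1 and 2.2

We use the following standard fact: one deterministic pass with $O(n\log^4n)$ bits computes a weighted graph that preserves all cut values within a factor $1\pm1/200$. It follows by applying merge-and-reduce to the sparsifiers of [6]; see [17]. There are $O(\log n)$ levels, each holding $O(n\log^2n)$ edges with weights rounded to $O(\log n)$ bits.

*Proof of Lemma 2.1.* Let $H$ be such a sparsifier of $G$. To estimate $c$, we use an error-correcting code, as in deterministic frequency estimation [18]. Fix maps $h_1,\dots,h_\ell:V\to[800]$, with $\ell=O(\log n)$, such that any two distinct vertices agree under at most $\ell/400$ of them. Random maps have this property by Chernoff and union bounds, so exhaustive search finds such maps.

Let $G_{i,a}$ consist of the edges having an endpoint $v$ with $h_i(v)=a$. Sparsify all these $O(\log n)$ graphs in parallel. Let $c'(u,S)$ be the average over $i$ of the value of $S$ in $G_{i,h_i(u)}$, and let $\tilde c(u,S)$ be the same average in the sparsifiers.

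An edge of $\partial S$ contributes $1$ to $c'(u,S)$ if it is incident on $u$, and at most $2/400$ otherwise. Hence $|c'(u,S)-c(u,S)|\le f(S)/200$. Also $|\tilde c(u,S)-c'(u,S)|\le c'(u,S)/200\le f(S)/200$. ∎

**Parts (i) and (ii) of Lemma 2.2.** Charge the weight cut by each split to the vertices of $A$, at most $40$ to each. A vertex is charged at most $\log n$ times, because its cluster at least halves each time. At the end of the loop, the $H$-weight between clusters is therefore at most $40n\log n$. The number of edges of $G$ between these clusters is

$$\frac12\sum_Cf(C)\le\frac1{0.99}\cdot\frac12\sum_C\tilde f(C)\le41\,n\log n .$$

Breaking the small clusters adds at most $3n/2$ edges. No remaining cluster can be split, so $40|X(S)|\le\tilde f(S)\le1.01f(S)$. This proves (i).

For (ii), we may assume $f(S)>0$. Since $S$ is not a witness for $u$,

$$c(u,S)\le\tilde f(S)/10+f(S)/100\le0.111f(S)\le f(S)/8 .$$

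**Part (iii): the number of pivotal vertices.**

*Proof Strategy:* A pivotal vertex carries a constant fraction of its witness cut. If that cut is large, the vertex has many outer edges, and part (i) limits the number of such vertices. If the cut is small, the vertex may have very few outer edges. But the small cuts span fewer than $k$ dimensions, and this leaves room for only $O(k)$ such vertices.

*Details of the proof.* There is nothing to prove if $\mu=0$, so let $\mu>0$. A pivotal vertex $u$ with witness $S$ satisfies $f(S)>0$ and

$$c(u,S)\ge0.099f(S)-0.01f(S)\ge f(S)/12. \tag{5}$$

Suppose first that $f(S)\ge\mu$. As $u\notin X(S)$, every inner edge of $\partial S$ at $u$ ends in $X(S)$. The graph is simple, so there are at most $|X(S)|\le f(S)/30$ such edges. By (5), $u$ has at least $f(S)/20\ge\mu/20$ outer edges. Part (i) shows that at most $1680\,n\log n/\mu$ vertices have such a witness.

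Now suppose that $f(S)<\mu$. Give each edge the *charge* $1/f(B_i)$, where $i\le k$ is the first index for which the edge lies in $\partial B_i$. Edges with no such index have charge zero. The total charge is at most $k$.

By the choice of the $B_i$, the cut $S$ is in the span of those $B_i$ with $f(B_i)\le f(S)$. Every edge of $\partial S$ crosses one of these cuts, and so has charge at least $1/f(S)$. By (5), the edges at $u$ have total charge at least $1/12$. At most $24k$ vertices can have this property.

Combining the two cases and using $\Lambda=k\mu$,

$$|W|\cdot\min\{n,2\Lambda\}\le24kn+\frac{1680\,n\log n}{\mu}\cdot2k\mu\le4000\,kn\log n .$$

This gives $D\ge\min\{n,2\Lambda\}$. ∎

### Second Pass: Proof of Lemma 2.3

The edge $e$ is inner, since rule (a) does not store it. As $u\in X(S)$, each inner edge at $u$ either lies in $\partial S$ or ends in $X(S)$. By simplicity and Lemma 2.2(i),

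$$\deg_{\rm in}(u)\le f(S)+|X(S)|\le2\Lambda .$$

Also $\deg_{\rm in}(u)<n$, so $\deg_{\rm in}(u)\le D$ by Lemma 2.2(iii). If $u$ were pivotal, rule (b) would store all its inner edges, including $e$. Hence $u$ is not pivotal, and by symmetry neither is $v$.

Passing from $S$ to $T$ moves $u$ and $v$ from the smaller part of their cluster to the other part. Thus $X(T)=X(S)\setminus\{u,v\}$, and Lemma 2.2(ii) gives $c(u,T),c(v,T)\le f(T)/8$. By (1),

$$f(S)\ge f(T)+f(e)-2\big(c(u,T)+c(v,T)\big)\ge f(e)+f(T)/2 .$$

This proves the lemma. ∎

### Computing Only the Values: Proof of Theorem 1(ii)

If $q>\binom n2$, store the adjacency matrix. Otherwise, after the first pass, let $\sigma$ be the $q$-th smallest value of $\deg(u)+\deg(v)$ over *all pairs* of vertices. Then $\lambda_q\le\sigma$, and fewer than $q$ pairs have degree sum below $\sigma$.

Replace rule (c) by a bitmap recording which of these pairs are edges. Every unstored edge now has value at least $\sigma-2$. Count the unstored edges of value $\sigma-2$, and those of value $\sigma-1$. The total space is $O(n\log^5n+q)$ bits, and (3) still holds.

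For an integer $z\le\sigma-1$, define

$$N(z):=\#\{\text{cuts }S: g(S)\le z\}+\#\{(T,e): e\text{ is an unstored edge and }f(T)+f(e)\le z\}.$$

Here $T$ ranges over subsets up to complementation, including the empty set. Only sets with $f(T)\le1$ contribute. These have $X(T)=\emptyset$ by Lemma 2.2(i), so they are exactly the sets with $g(T)\le1$, and $g(T)=f(T)$ for each of them. The algorithm can therefore compute $N(z)$ from $g$ and the two counters.

**Claim 2.5.** *If $z\le\min\{\Lambda,\sigma-1\}$, then $N(z)$ is the number of cuts of value at most $z$.*

*Proof.* Since $g\ge f$, it suffices to show that $(T,e)\mapsto T\triangle e$ is a bijection from the counted pairs to the cuts $S$ with $f(S)\le z<g(S)$.

Take a counted pair and put $S=T\triangle e$. The set $T$ is a union of clusters, and $e$ lies in a cluster of size at least five. Hence $X(S)=e$, so $S$ is a cut and determines the pair. By (1), $f(S)\le z$. Lemma 2.3 and (3) then give $g(S)\ge f(e)+2\ge\sigma>z$.

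Conversely, let $f(S)\le z<g(S)$. By (3), some unstored edge $e=uv$ lies inside $X(S)$. For $T=S\triangle e$, Lemma 2.3 gives $f(T)/2\le f(S)-f(e)\le1$. The same lemma then forces $c(u,T)=c(v,T)=0$. So $f(T)+f(e)=f(S)\le z$ by (1), and the pair is counted. ∎

For $i\le q$ we have $\lambda_i\le\min\{\Lambda,\sigma\}$. Therefore $\lambda_i$ is the least $z\in\{0,\dots,\sigma-1\}$ with $N(z)\ge i$, or $\sigma$ if there is no such $z$. ∎

### Two Applications: Proof of Theorem 3(i)

There are $n$ singleton cuts. The best non-singleton cut among the $n+1$ smallest cuts is therefore a minimum non-singleton cut.

For 3-cuts, run Algorithm 1 with $q=2$. We form three candidates, each with an upper bound on its value, and return the one with the smallest bound.

1. The two smallest cuts divide $V$ into at least three nonempty sets. Merging two sets if necessary gives a 3-cut of value at most $\lambda_1+\lambda_2$.
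2. If $G$ has an edge, let $e=uv$ be one of minimum value. The 3-cut $(\{u\},\{v\},V\setminus e)$ has value $f(e)+1$.
3. Take a 3-cut $(P_1,P_2,P_3)$ minimizing $\frac12\sum_ig(P_i)$. This quantity bounds its value $\frac12\sum_if(P_i)$.

Let $(P_1,P_2,P_3)$ now be an optimal 3-cut, of value $\kappa$. The first candidate shows that $\kappa\le\lambda_1+\lambda_2\le f(B_1)+f(B_2)\le\Lambda$. If two parts, say $P_1$ and $P_2$, have no edge between them, then $\kappa=f(P_1)+f(P_2)\ge\lambda_1+\lambda_2$, and the first bound equals $\kappa$.

Otherwise $f(P_i)<\kappa$ for every $i$. If the second bound is not $\kappa$, then $\kappa\le f(e)\le\tau$. In that case (4) applies to all three parts, and the third bound equals $\kappa$. ∎

**Remark 2.6.** With high probability, the values $\lambda_1,\dots,\lambda_q$ can also be computed in two passes over a stream with insertions and deletions, using $\widetilde O(n)+O(q)$ bits. Use the sparsifiers of [13] in Lemma 2.1. In the second pass, use sparse recovery for the outer edges, and for the inner edges at each pivotal vertex of inner degree at most $D$. These are the only pivotal vertices used in Lemma 2.3. The bitmap supports deletions. For the two counters, count all edges of the relevant values and subtract the stored ones at the end.

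## 3 Lower Bounds for Small Cuts

This section proves Theorem 2 and parts (ii) and (iii) of Theorem 3. We attach a small core to a large clique so that all core vertices have the same degree. The small cuts then record the numbers of edges in small subsets of the core. The construction combines the standard reduction for triangle detection in streams (see [5]) with the reduction from cliques to $k$-cuts [8].

**Definition 3.1.** *Alice holds $\alpha\in\{0,1\}^{t\times t}$. In* Disjointness*, Bob holds $\beta\in\{0,1\}^{t\times t}$, and they must decide whether $\alpha_{ij}=\beta_{ij}=1$ for some $(i,j)$. In* Index*, Bob holds $(i,j)$ and must output $\alpha_{ij}$ after one message from Alice.*

**Proposition 3.2** ([12, 16])**.** *Both problems require $\Omega(t^2)$ bits for public-coin protocols with error at most $0.4$.*

If each player knows their own part of the stream, they can simulate a $p$-pass, $s$-bit algorithm with $O(ps)$ bits of communication.

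**The graph $G_r(\alpha,\beta)$.** Fix $r\ge3$. The *core* $A$ consists of vertices $x_i,y_i,z_i$ for $i\in[t]$ and a set $U$ of $r-3$ further vertices. Put $a:=|A|$ and $d:=2a$. There is also a clique $K$ on at least $(r+1)d$ vertices, with distinct marked vertices $w_1,\dots,w_t,w'_1,\dots,w'_t$. The other edges are as follows.

(i) **Alice's edges:** for each $(i,j)$, the edge $x_iy_j$ if $\alpha_{ij}=1$, and otherwise the two edges $x_iw_j$ and $y_jw_i$.

(ii) **Bob's edges:** for each $(i,j)$, the edge $z_iy_j$ if $\beta_{ij}=1$, and otherwise the two edges $z_iw'_j$ and $y_jw'_i$.

(iii) **Fixed edges:** the matching $\{x_iz_i\}$, and all edges joining a vertex of $U$ to another core vertex. The core degrees so far do not depend on the inputs. Raise each of them to exactly $d$ with edges to unmarked vertices of $K$.

The graph is simple. Its core contains an $r$-clique if and only if $\alpha$ and $\beta$ intersect, since the triangles that avoid $U$ are exactly the triples $x_i,y_j,z_i$ with $\alpha_{ij}=\beta_{ij}=1$. Let $m(S)$ denote the number of edges inside $S$.

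**Claim 3.3.** *Every partition that splits $K$ has value greater than $rd$. For $S\subseteq A$ we have $f(S)=d|S|-2m(S)$, and $f$ is strictly increasing on subsets of $A$.*

*Proof.* Splitting $K$ cuts at least $|K|-1>rd$ edges. The formula holds because all core degrees are $d$. Adding a core vertex to $S$ increases $f$ by at least $d-2(a-1)=2$. ∎

*Proof of Theorem 3(ii).* Take $t=\Theta(n)$, and let $K$ contain all vertices outside the core. By Claim 3.3, the minimum value of a cut with at least $r$ vertices on each side is $rd-2M$, where $M:=\max\{m(S):S\subseteq A,\ |S|=r\}$.

A minimum $(r+1)$-cut has value at most $rd$, so one of its parts contains $K$. The other parts are single vertices. Indeed, moving a vertex from a larger part to the part containing $K$ removes at least $d-(a-1)$ crossing edges and creates at most $a-1$. So the optimum is $rd-M$.

Either value tells the players whether $M=\binom r2$, which solves Disjointness. Hence $ps=\Omega(n^2)$. ∎

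*Proof of Theorem 2.* We first bound the space needed for $\lambda_q$.

**The case $q<n$.** Add $b=\lfloor\log q\rfloor$ isolated vertices to a graph $G_0$ on $n-b$ vertices. This creates $2^b-1$ cuts of value zero and repeats each cut of $G_0$ exactly $2^b$ times. The new graph therefore has $\lambda_q=\lambda_1(G_0)$. Deciding connectivity needs $\Omega(n/p)$ bits, by the reduction from Disjointness in [4], and so does computing $\lambda_q$.

**The case $q\ge n$.** Let $r=3$, so that $a=3t$ and $d=6t$. Put $Q:=\lfloor q/2^{10}\rfloor$, and take the largest $t$ with $1+a+\binom a2\le Q$. Then $t^2=\Theta(q)$ and $t\le n/60$.

Add to $G_3(\alpha,\beta)$ ten isolated vertices and a set $J$ of $Q-1-a-\binom a2\le9t+6$ vertices. Join each vertex of $J$ to $3d-7$ vertices of $K$. Let $K$ consist of all remaining vertices, of which there are at least $4d$.

We count the cuts of value at most $3d-6$. None splits $K$, so consider the side avoiding $K$. After the isolated vertices are removed, this side is one of the following:

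- the empty set;
- one or two core vertices;
- a single vertex of $J$;
- a triangle in the core.

Each of these has value at most $3d-6$. All other sets have larger value: a core triple that is not a triangle has value at least $3d-4$, larger core sets are excluded by Claim 3.3, and a vertex of $J$ together with any other non-isolated vertex costs at least $(3d-7)+d$.

If the core has $\nu$ triangles, the number of these cuts is thus $2^{10}(Q+\nu)-1$. Since $2^{10}Q\le q<2^{10}(Q+1)$, we have $\lambda_q\le3d-6$ exactly when $\nu\ge1$. Hence $ps=\Omega(t^2)=\Omega(q)$.

**Finding the cuts.** Let $p$ be constant. If $q<n$, then $q\log(2n^2/q)=O(n\log n)$. The first reduction applies, because connectivity needs $\Omega(n\log n)$ bits in a constant number of passes [23, Corollary 6.3]. If $q>n^2/2000$, the bound $\Omega(q)$ already suffices.

In the remaining range, take $G_3(\alpha,0)$ on $n$ vertices with $t=\lfloor n/30\rfloor$, where $\alpha$ has exactly $q-4t$ ones. Note that $8t\le q\le t^2/2$. The core has $3t$ vertices and $q-3t$ edges. By Claim 3.3, these vertices and edges give precisely the cuts of value below $2d$. The $q$ smallest cuts therefore determine $\alpha$.

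By averaging, some fixed choice of the random bits succeeds on at least two thirds of these matrices. They must lead to distinct final memory states, so

$$s\ge\log\binom{t^2}{q-4t}-O(1)\ge\frac q2\log\frac{t^2}{q}-O(1)=\Omega\!\left(q\log\frac{2n^2}{q}\right).$$

This completes the proof. ∎

*Proof of Theorem 3(iii).* We reduce from Index. Start with $G_3(\alpha,0)$ on $n$ vertices, with $t=\lfloor n/30\rfloor$. Suppose we delete one edge between $x_i$ and $K$, and one between $y_j$ and $K$.

The cut $\{x_i,y_j\}$ then has value $2d-2-2\alpha_{ij}$, and every other core pair has value at least $2d-3$. The function $f$ is still increasing on the core, and cuts that split $K$ still have value above $3d$. So the minimum non-singleton cut has value $2d-4$ if and only if $\alpha_{ij}=1$.

Fix a small constant $\eta>0$. Using public coins, mark each pair of vertices *late* independently with probability $\eta$. Alice runs the algorithm on the edges of $G_3(\alpha,0)$ that are not late, in random order. She sends its memory, and one bit per late pair saying whether that pair is an edge. She aborts if there are more than $\eta n^2$ late pairs, which has probability $o(1)$.

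Bob deletes a uniformly random *late* edge between $x_i$ and $K$, and likewise for $y_j$, aborting if either choice is impossible. He then runs the algorithm on the remaining late edges in random order.

Compare this with an ideal experiment, in which the two deleted edges are chosen uniformly and independently of the marks. There, the stream is a uniformly random ordering of the resulting graph. Let $h\ge t$ be the number of edges between $x_i$ and $K$. Consider an outcome specifying the deleted edge and the marks of the other $h-1$ edges, of which $L$ are late. The ratio of its real probability to its ideal probability is

$$\frac{\eta/(L+1)}{1/h}=\frac{\eta h}{L+1}.$$

In the ideal experiment $L\sim\mathrm{Bin}(h-1,\eta)$, so this ratio tends to $1$ in probability. The same holds independently for $y_j$. The two experiments are therefore at total variation distance $o(1)$.

Bob thus learns $\alpha_{ij}$ with error at most $1/3+o(1)$. Proposition 3.2 gives $s+\eta n^2=\Omega(t^2)$, with an implied constant independent of $\eta$. Taking $\eta$ small enough yields $s=\Omega(n^2)$. ∎

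**Remark 3.4.** The reduction by isolated vertices applies to every $q\le n^2$. With the lower bound of [22], it shows that computing $\lambda_q$ in one pass over an arbitrarily ordered stream needs $\Omega(n^2)$ bits. The number of passes in Theorem 1 is therefore optimal whenever its space bound is $o(n^2)$.
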